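# The Limits of Isotropic Entanglement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Isotropic Entanglement (IE), due to Movassagh and Edelman, approximates the averaged density of states of a random spin chain by a mixture of a classical and an isotropic sum, tuned to match four moments. We determine how far this idea can be taken. We consider open chains of an odd number $N\ge5$ of spins of fixed dimension. The local terms are iid and non-scalar, with real or complex Haar eigenvectors and an exponential moment. IE matches five moments and never six. Its error has order $1/N$, and no other mixing weight improves the order. We then allow every mixture of arbitrarily nested classical and isotropic sums. For sufficiently skewed local terms, such as diluted random projectors, no such mixture matches six moments, and all have error of order at least $1/N^2$. This barrier is sharp: an explicit blockwise version of IE has five correct moments and error $O(1/N^2)$ for every local law in our class. Errors are measured in the Zolotarev distance of order four, at unit variance. The lower bounds also hold in the Kolmogorov distance.

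## I. Approximate Spectra of Hamiltonians

The free energy of a quantum spin system is determined by its density of states (DOS). If the interactions act on disjoint spins, the DOS is a convolution of local spectra. Once they overlap, it depends on the eigenvectors as well. The basic example is a chain of $N$ spins of dimension $d$ with random interactions,

$$H=\sum_{l=1}^{N-1} I_{d^{l-1}}\otimes h_l\otimes I_{d^{N-l-1}}. \tag{1}$$

Movassagh and Edelman [1] split $H$ into its odd and even terms and add the two parts in two simpler ways. In the *classical* sum the parts commute. In the *isotropic* sum their eigenvectors differ by a Haar rotation. Both sums reproduce three moments of the DOS. Isotropic Entanglement is the mixture

$$\nu^{IE}=p\,\nu^c+(1-p)\,\nu^{iso} \tag{2}$$

that also reproduces the fourth. The weight $p$, called the Slider, lies in $[0,1]$ and does not depend on the local eigenvalues. The numerical fits in [1] are better than four moments would suggest, and the higher moments were left as an open problem.

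The method was extended to other sums of matrices in [2]. Chen et al. [3] assess free approximations through the first moment that they get wrong. For long chains the DOS is asymptotically Gaussian [4, 5], with a Berry–Esseen rate [6]. As $d\to\infty$ it is described by a combination of classical and free independence [7, 8]. Pollock et al. [9] find numerically that free convolution describes some small chains and not others. Classical sums dominate free and isotropic sums on test functions with nonnegative fourth derivative [10, 11]. To our knowledge, neither the error of IE nor the best accuracy obtainable from its ingredients has been determined.

We determine both. Call a *scheme* any mixture of nested classical and isotropic sums of the local terms. Under the assumptions of Section II, the results are as follows.

| Approximation | Moments matched | Zolotarev error |
|---|---|---|
| IE | exactly five | $\Theta(N^{-1})$ |
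| Eq. (2) with any $p$ | at most five | $\Omega(N^{-1})$ |
| Any scheme, for sufficiently skewed local terms | at most five | $\Omega(N^{-2})$ |
| The local Slider of Section V | at least five | $O(N^{-2})$ |

The third row is the main result. It comes from two alternating words, $xyxy$ and $xyxyxy$, in traceless local terms. Non-commutativity suppresses the traces of both. We show that two bonds sharing a spin suppress the second more strongly, relative to the first, than any available isotropic sum does. Nesting and mixing cannot repair this ratio.

Two devices come from [1]: the reduction of expected traces by permutation symmetry, and the evaluation of the remaining constants on rank-one projectors. The upper bound uses a standard cluster expansion [12] and a Fourier estimate of the kind used in [6].

## II. Sums and Mixtures of Spectra

### A. Quantum

Fix $d\ge2$ and $\beta\in\{1,2\}$, for real or complex matrices. Throughout,

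$$N=2k+1\ge5,\qquad M=N-1,\qquad n=d^2,\qquad \alpha=2/\beta,$$

and $\tau$ is the normalized trace. The $n\times n$ self-adjoint matrices $h_l$ are iid. Their law, the *local law*, is invariant under orthogonal ($\beta=1$) or unitary ($\beta=2$) conjugation. We assume that $\|h_l\|$ has an exponential moment, and fix $\delta>0$ with

$$\mathbb E\,e^{\delta\|h_l\|}\le 17/16 .$$

Write $h_l=s_lI+x_l$ with $x_l$ traceless, and put

$$v=\mathbb E\,\tau(x_l^2),\qquad w=\mathbb E\,\tau(x_l^3),\qquad \gamma^2=w^2/v^3 .$$

We assume $v>0$. A constant shift changes none of the errors below, so in the proofs we take $\mathbb E s_l=0$. The expected eigenvalue distribution of Eq. (1) is $\nu^q$. Its variance is $\sigma^2=M\sigma_0^2$, where $\sigma_0^2=\mathbb E\,\tau(h_l^2)$.

### B. Classical, Isotropic and Schemes

The classical and isotropic sums of matrices $X$ and $Y$ are

$$X\otimes I+I\otimes Y\qquad\text{and}\qquad X\otimes I+Q^{-1}(Y\otimes I)Q .$$

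In the second, the identities pad $X$ and $Y$ to any common size $m$, and $Q$ is an independent $\beta$-Haar matrix of that size.

**Definition.** A *tree* is a rooted binary tree whose leaves are $h_1,\dots,h_M$, each used once. Each internal node forms a classical or an isotropic sum of its two children. A *scheme* is a convex combination of the expected eigenvalue distributions produced by trees. Its weights may depend on $N,d,\beta$ and the local law. It is *universal* if they do not depend on the local law.

Every size $m$ that occurs is a multiple of $n$. The tree with only classical nodes gives $\nu^c$. Adding the odd terms classically, the even terms classically, and the two results isotropically with $m=d^N$ gives $\nu^{iso}$. Thus IE is a universal scheme. The other copying parameters of [1], and the sum in which all terms are mutually isotropic, also give schemes.

### C. Measures of Accuracy

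Let $\tilde\nu$ be the distribution $\nu$ with energies divided by $\sigma$. The Zolotarev and Kolmogorov errors of $\nu$ are

$$\sup_{f\in C^4,\ |f^{(4)}|\le1}\Big|\int f\,d(\tilde\nu-\tilde\nu^q)\Big|\qquad\text{and}\qquad \sup_y\big|(\tilde\nu-\tilde\nu^q)(-\infty,y]\big| .$$

We also write

$$\Delta_j=\int y^j\,d(\tilde\nu-\tilde\nu^q),\qquad Z(z)=\int e^{zy}\,d\nu(y),\qquad \psi(z)=\mathbb E\,\tau(e^{zh_l}),$$

so that $Z^c=\psi^M$. Implied constants may depend on $d$, $\beta$ and the local law. They never depend on $N$ or on the scheme.

## III. Theory of the Sixth Moment

### A. Three Numbers Determine Six Moments

The chain and the output of a tree both have the form $\sum_l\iota_l(h_l)$. The $\iota_l$ are unital $*$-homomorphisms, independent of the local terms. They preserve $\tau$, and we omit them from the notation.

Condition on the local eigenvalues, and write $\langle\cdot\rangle$ for the conditional expectation of $\tau$. Let $v_l,w_l,u_l$ be the normalized traces of $x_l^2,x_l^3,x_l^4$.

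The value of $\langle\cdot\rangle$ on a word is a symmetric homogeneous polynomial in the eigenvalues of each letter. These eigenvalues sum to zero. So the value vanishes if $x_l$ occurs once, and is proportional to $v_l$ or $w_l$ if $x_l$ occurs two or three times. For distinct $i,j,l$ we can therefore define constants, independent of the eigenvalues, by

$$\langle(x_ix_j)^2\rangle=(1-c_{ij})v_iv_j,\qquad \langle(x_ix_j)^3\rangle=(1-c'_{ij})w_iw_j,$$

$$\sum\langle\text{word}\rangle=\big[90-30(c_{ij}+c_{il}+c_{jl})+t_{ijl}\big]v_iv_jv_l .$$

The last sum runs over the 90 words containing each of $x_i,x_j,x_l$ twice. All these constants vanish for the classical tree. Put

$$C=\sum_{i<j}c_{ij},\qquad C'=\sum_{i<j}c'_{ij},\qquad T=\sum_{i<j<l}t_{ijl}.$$

For a scheme we average these numbers over its trees. For the chain we call them $C_q,C_q',T_q$.

**Lemma 1.** *There is a polynomial $F(z)=v^2z^4/12+F_5z^5+F_6z^6$, depending only on the local law, such that for the chain and for every scheme*

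$$\frac{Z(z)}{\psi(z)^M}=1-C\,F(z)+(v^3T-2w^2C')\frac{z^6}{720}+(\text{terms of degree}\ge7). \tag{3}$$

*Proof.* Write $\mathrm{Cov}(X,X')=\tau(XX')-\tau(X)\tau(X')$. We first claim that

$$\langle x_i^ax_j^bx_i^{a'}x_j^{b'}\rangle=\tau(x_i^{a+a'})\,\tau(x_j^{b+b'})-c_{ij}\,\mathrm{Cov}(x_i^a,x_i^{a'})\,\mathrm{Cov}(x_j^b,x_j^{b'}). \tag{4}$$

Split each of the four factors into its scalar and traceless parts. A term with a scalar factor takes its classical value, since the Haar average of a matrix is scalar. The remaining term is bilinear and permutation invariant in each pair of traceless eigenvalue vectors. Such a form is a multiple of the inner product, so this term is $1-c_{ij}$ times its classical value. This proves Eq. (4).

Let $G_j$ be the classical value of $\langle(\sum_l x_l)^j\rangle$ minus its actual value. Then $G_j=0$ for $j\le3$. Up to rotation and exchange of letters, the two-letter words contributing in degrees four to six are:

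| Word | $xyxy$ | $x^2yxy$ | $x^3yxy$ | $x^2yx^2y$ | $x^2y^2xy$ or $x^2yxy^2$ | $(xy)^3$ |
|---|---|---|---|---|---|---|
| Count | 2 | 5 | 6 | 3 | 12 | 2 |

Hence

$$G_4=2\sum_{i<j}c_{ij}v_iv_j,\qquad G_5=5\sum_{i<j}c_{ij}(w_iv_j+v_iw_j),$$

$$\begin{aligned}G_6={}&\sum_{i<j}\Big\{c_{ij}\big[(9u_i-3v_i^2)v_j+(9u_j-3v_j^2)v_i+12w_iw_j\big]+2c'_{ij}w_iw_j\Big\}\\&+\sum_{i<j<l}\big[30(c_{ij}+c_{il}+c_{jl})-t_{ijl}\big]v_iv_jv_l .\end{aligned} \tag{5}$$

Now $Z^c-Z=\mathbb E\big[e^{z\sum s_l}\sum_jG_jz^j/j!\big]$. Since $30/6!=(2/4!)(1/2)$, the coefficient of $c_{ij}$ in this expression is, through degree six,

$$\mathbb E\big[e^{z(s_i+s_j)}P_{ij}(z)\big]\prod_{l\ne i,j}\mathbb E\big[e^{zs_l}(1+v_lz^2/2)\big].$$

Here $P_{ij}(z)=v_iv_jz^4/12+\cdots$ is a fixed function of the spectra of $x_i$ and $x_j$. Each factor in the product equals $\psi(z)$ through degree two. The first expectation is the same for every pair. Dividing by $\psi^M$ gives Eq. (3) for the chain and for trees, and Eq. (3) is preserved by mixing. ∎

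Subtracting Eq. (3) for the chain, and using $\psi^M=1+\sigma^2z^2/2+\cdots$, gives

$$\begin{aligned}\sigma^4\Delta_4&=-2v^2(C-C_q),\\ \sigma^6(\Delta_6-15\Delta_4)&=-720F_6\,(C-C_q)+v^3(T-T_q)+2w^2(C'_q-C').\end{aligned} \tag{6}$$

Eq. (3) also shows that *a scheme with $C=C_q$ matches five moments*.

### B. Evaluation of the Pairs

In a tree, $c_{ij}$ and $c'_{ij}$ are determined by the node at which leaves $i$ and $j$ first meet. They vanish if that node is classical. If it is isotropic of size $m$, call them $c_m$ and $R_mc_m$. In the chain they vanish unless the bonds are neighbors, and in that case we call them $c$ and $R_qc$.

**Lemma 2.** *We have*

$$c_m=\frac{m^2}{(m-1)(m+\alpha)}\ge1-\frac1m,\qquad R_m=1+\frac{(\alpha-1)m-2\alpha}{(m-2)(m+2\alpha)},\qquad 0<c\le1-\frac1{2n}.$$

*Moreover $R:=\sup_{m\ge n}R_m$ satisfies $R<R_q<3/2$.*

*Proof.* Take two terms with the same deterministic spectrum and a scalar $\theta$. Expand $[(\theta+x_i)(\theta+x_j)]^3$. Up to rotation, it contains $(x_ix_j)^2$ six times, each of $x_i^2x_jx_ix_j$ and $x_j^2x_ix_jx_i$ three times, and $(x_ix_j)^3$ once. The other words take classical values. So its expected normalized trace falls short of the classical value by

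$$6c_{ij}(\theta^2v^2+\theta vw)+c'_{ij}w^2. \tag{7}$$

Let the two terms be projectors of normalized trace $\theta$, so that $v=\theta(1-\theta)$ and $w=v(1-2\theta)$. Put $y_a=\langle(h_ih_j)^a\rangle$. The classical value of every $y_a$ is $\theta^2=y_1$. Eqs. (4) and (7) give

$$y_1-y_2=c_{ij}v^2,\qquad y_1-y_3=6c_{ij}v^3+c'_{ij}v^2(1-4v).$$

Consequently

$$r:=\frac{y_2-y_3}{y_1-y_2}=2v+(1-4v)\Big(\frac{c'_{ij}}{c_{ij}}-1\Big). \tag{8}$$

For an isotropic node, the symmetry argument of Section III A applies to arbitrary $m\times m$ matrices. We may therefore evaluate the constants on rank-one projectors of size $m$. The squared overlap of two random unit vectors has a Beta distribution, and

$$m\,y_a=\prod_{i=0}^{a-1}\frac{1+i\alpha}{m+i\alpha},\qquad r=\frac{1+\alpha}{m+2\alpha}.$$

With $v=(m-1)/m^2$, this gives $c_m$ and $R_m$.

For neighboring bonds, take rank-one projectors of size $n$, so that $v=(n-1)/n^2$. The Appendix computes $y_2$ and $y_3$, verifies the bounds on $c$, and gives

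$$r_q=\frac{3n^2+4n-1}{n(n+2)^2}\quad(\beta=2),\qquad r_q=\frac3{n+4}\left[1+\frac{d\,(d-1)^2(d^2+2d+4)}{(n+4)(d^4+d^2-3d+1)}\right]\quad(\beta=1). \tag{9}$$

There are three cases.

- If $\beta=2$, then $R=1$, while $R_q-1=(n^3-2n^2-n+8)/(n^2-4)^2>0$.
- If $\beta=1$, then $R_m$ increases up to $m=8$ and decreases afterwards. For $d\ge3$ this gives $R=R_n$. The isotropic calculation with $m=n$ has the same $v$ as the quantum one, and has $r=3/(n+4)<r_q$. Hence $R_n<R_q$.
- If $\beta=1$ and $d=2$, then $R=R_8=19/18$, while $r_q=9/20$ and $R_q=13/10$.

Finally, by Eq. (8), $R_q<3/2$ is equivalent to $r_q<1/2$. For $\beta=2$ we have $r_q<3/(n+2)\le1/2$. For $\beta=1$ the bracket in Eq. (9) is less than $1+d/(n+4)\le5/4$, so $r_q<15/32$. ∎

Put

$$g=R_q-R>0,$$

which depends only on $d$ and $\beta$. The chain has $C_q=(M-1)c$ and $C_q'=R_qC_q$, whereas every scheme has $C'\le RC$. Therefore every scheme satisfies

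$$C'_q-C'\ \ge\ g\,C_q-R\,|C-C_q|. \tag{10}$$

### C. Evaluation of the Triples

A scheme could compensate for Eq. (10) in Eq. (6) if it could make $T$ very negative. The next lemma excludes this.

**Lemma 3.** *In a tree, consider the lowest node joining three given leaves. If it is classical, then $t_{ijl}=0$. If it is isotropic of size $m$, then $t_{ijl}\ge12c_m$, with equality when the two leaves that meet earlier do so classically. In the chain, $t_{ijl}=0$ unless the bonds are consecutive, and then $0\le t_{ijl}\le16c$.*

*Proof.* Normalize $v_i=v_j=v_l=1$. In a tree, suppose $i$ and $j$ meet first, and let $X=x_i+x_j$. Average over the Haar matrix at the upper node. As in Eq. (5), the words with four letters $X$ and two letters $x_l$ sum to

$$15\,\tau(X^4)-c_m\big[9\,\tau(X^4)-3\,\tau(X^2)^2\big].$$

Take the expectation of the part of degree two in each of $x_i$ and $x_j$. For $\tau(X^4)$ it is $6-2c_{ij}$. For $\tau(X^2)^2$ it is $2+4\,\mathbb E[\tau(x_ix_j)^2]$. Since $c_{il}=c_{jl}=c_m$, we obtain

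$$t_{ijl}=c_m\big(12+18c_{ij}+12\,\mathbb E[\tau(x_ix_j)^2]\big).$$

The last two terms are nonnegative, and vanish if $i$ and $j$ meet classically. The same calculation with $c_m$ replaced by $0$ covers a classical upper node. It also covers a triple of the chain in which one bond is disjoint from the other two.

Now let $x,y,x'$ be the traceless terms on consecutive bonds, so that $x$ and $x'$ commute. The two letters $y$ cut a cyclic word into two arcs. Of the 90 words, 30 have the letters $x$ in different arcs, 30 have the letters $x'$ in different arcs, and 12 have both properties.

Two letters $x$ in the same arc average to the identity. In different arcs, they average to the map $\Phi(S)=\mathbb E[xSx]$, applied to one letter $y$. On $n\times n$ matrices, the second moments of Haar measure give

$$\Phi(S)=\frac{n\,\mathrm{Tr}(S)I-S}{n^2-1}\quad(\beta=2),\qquad \Phi(S)=\frac{n\,\mathrm{Tr}(S)I+nS^{\mathsf T}-2S}{(n-1)(n+2)}\quad(\beta=1).$$

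These maps are self-adjoint with spectrum in $[-1/3,1]$. Let $\Psi$ and $\Psi'$ be $1-\Phi$ on the left and right bond. They act on different tensor factors and have spectrum in $[0,4/3]$. Also $\langle y\Psi(y)\rangle=\langle y\Psi'(y)\rangle=c$.

The 90 words sum to $90-60c+12\langle y\,\Psi\Psi'(y)\rangle$. The last term is $t_{ijl}$, and it lies in $[0,16c]$ because $0\le\Psi\Psi'\le\frac43\Psi$. ∎

In particular, every scheme has $T\ge0$, and $T_q\le32(k-1)c\le16C_q$.

### D. The Matching Five Moments Theorem

**Theorem (The Matching Five Moments Theorem).** *For every local law of Section II and every $N=2k+1\ge5$, the first five moments of $\nu^{IE}$ and $\nu^q$ agree. The sixth moments satisfy*

$$m_6^{IE}-m_6^q\ \ge\ (k-1)(24k-44)\,c\,v^3>0 .$$

*Proof.* In the isotropic tree, $k^2$ pairs and $k^2(k-1)$ triples first meet at the root. So the mixture in Eq. (2), with any weight $p$, has

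$$C=(1-p)k^2c_m,\qquad C'=R_mC,\qquad T=12(k-1)C. \tag{11}$$

Matching the fourth moment means $C=C_q=(2k-1)c$. The fifth then matches by Lemma 1. By Eqs. (6) and (10), the difference of sixth moments is at least

$$v^3(T-T_q)\ge v^3(k-1)c\,[12(2k-1)-32].\qquad∎$$

Comment: For $N=5$ and $d=2$, Eq. (11) gives $1-p=0.57183$ for $\beta=1$ and $0.63938$ for $\beta=2$. These are the values reported in [1].

Comment: By Eq. (6), the ratio of $\Delta_6$ for IE to $\Delta_6$ for $\nu^c$ tends to $v/(5\sigma_0^2)\le1/5$ as $N\to\infty$. So IE removes at least four fifths of the classical sixth-moment error in this limit. This may help explain the quality of the fits in [1].

## IV. The Barrier

### A. From Moments to Distributions

A wrong moment need not produce a comparable error in distribution, because it might come from a tiny mass far out in the tails. We rule this out by controlling the whole generating function of a scheme with one number,

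$$\Gamma=\frac{|C-C_q|}{M^2}+\frac{T}{M^3}+\frac1{M^2}.$$

**Lemma 4.** *For each $L>0$ there are $K$ and $N_0$ such that, for $N\ge N_0$, every scheme satisfies*

$$|Z(\xi/\sigma)-Z^q(\xi/\sigma)|\le K\,\Gamma\qquad(\xi\in\mathbb C,\ |\xi|\le L).$$

*Proof.* Constants in this proof may depend on $L$. Consider one tree, or the chain. Form the graph on $\{1,\dots,M\}$ in which $i$ and $j$ are adjacent when $c_{ij}\ne0$. Let $e_2$ count its edges and $e_3$ its connected triples.

For $U\subseteq\{1,\dots,M\}$ and $|z_l|\le\delta$, define

$$Y_U=\frac{\mathbb E\,\tau\exp\big(\sum_{l\in U}z_lh_l\big)}{\prod_{l\in U}\psi(z_l)},\qquad W_U=\sum_{V\subseteq U}(-1)^{|U\setminus V|}\,Y_V .$$

Then $|Y_U|\le(17/15)^{|U|}$, so $|W_U|\le3^{|U|}$. When all $z_l$ equal $z$, Möbius inversion gives $Z/\psi^M=\sum_UW_U$.

Since $\mathbb Eh_l=0$, the difference $Y_{V\cup\{l\}}-Y_V$ vanishes to second order at $z_l=0$. Thus $W_U$ is divisible by $\prod_{l\in U}z_l^2$. At $z_l=z=\xi/\sigma$, with $N$ large, the maximum principle gives

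$$|W_U|\le(3|z|^2/\delta^2)^{|U|}\le(K_1/M)^{|U|}. \tag{12}$$

Next, $W_U=0$ if some $l\in U$ has no neighbor in $U$. It suffices to check that $Y_{V\cup\{l\}}=Y_V$ for $V\subseteq U\setminus\{l\}$. In the chain, the trace factorizes over disjoint sites. In a tree, follow the path from $l$ to the root. At each isotropic node on it, the other branch contains no leaf of $V$ and contributes the zero matrix. At each classical node the generating functions multiply. So adding $l$ multiplies the numerator of $Y_V$ by $\psi(z_l)$.

A set with at least three elements and no isolated vertex contains a connected triple or two disjoint edges. The bound in Eq. (12), summed over all supersets of a given $j$-element set, is at most $e^{K_1}(K_1/M)^j$. Hence the sets with $|U|\ge3$ contribute $O(e_3/M^3+e_2^2/M^4)$. By Cauchy–Schwarz,

$$4e_2^2\le M\sum_l\deg(l)^2\le M(6e_3+2e_2).$$

For an edge, Lemma 1 with two terms gives $W_{\{i,j\}}=-c_{ij}F(z)+O(|z|^6)$. The remainder is uniform by Cauchy's estimate, since $|W_{\{i,j\}}|\le9$ for $|z|\le\delta$. Altogether,

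$$Z(z)/\psi(z)^M=1-C\,F(z)+O\big((e_2+e_3)/M^3\big).$$

In a tree $c_m\ge3/4$, so $e_2\le4C/3$ and, by Lemma 3, $e_3\le T/9$. In the chain $e_2,e_3\le M$. Average over the trees and subtract the chain. The result follows from $F(z)=O(M^{-2})$, $\psi(z)^M=O(1)$ and $C\le|C-C_q|+M$. ∎

Write $\Delta=|\Delta_4|+|\Delta_6|$.

**Lemma 5.** *For each $\eta>0$ there are $\eta'>0$ and $N_0$ with the following property. If $N\ge N_0$ and a scheme has $\Delta\ge\eta\Gamma$, then its Zolotarev and Kolmogorov errors are both at least $\eta'\Gamma$.*

*Proof.* Otherwise there is a sequence of schemes with $N\to\infty$ and $\Delta\ge\eta\Gamma$, along which one of the errors is $o(\Gamma)$. By Lemma 4 and Montel's theorem, a subsequence of the functions

$$\xi\mapsto\Gamma^{-1}\int e^{\xi y}\,d(\tilde\nu-\tilde\nu^q)(y)$$

converges locally uniformly to an entire function $D$. It satisfies $|D^{(4)}(0)|+|D^{(6)}(0)|\ge\eta$, so it does not vanish identically on the imaginary axis.

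Choose $\chi\in C_c^\infty(\mathbb R)$ with $\int\chi(t)D(it)\,dt\ne0$, and let $f(y)=\int\chi(t)e^{ity}\,dt$. Then $\Gamma^{-1}\int f\,d(\tilde\nu-\tilde\nu^q)$ has a nonzero limit. But $f$ is a Schwartz function. Its integral against $\tilde\nu-\tilde\nu^q$ is bounded by $2\|f^{(4)}\|_\infty$ times the Zolotarev error, and by $\|f'\|_1$ times the Kolmogorov error. This is a contradiction. ∎

### B. The Barrier Theorem

**Theorem (The Barrier Theorem).** *Fix $d\ge2$ and $\beta\in\{1,2\}$, and consider local laws as in Section II.*

*(a) Suppose $\gamma^2>8/g$. For every odd $N\ge5$, no scheme matches both the fourth and sixth moments of $\nu^q$. There is $\kappa>0$ such that, for all large odd $N$, every scheme has Zolotarev and Kolmogorov errors at least $\kappa/N^2$.*

*(b) Take any two local laws with different values of $\gamma^2$. For every odd $N\ge5$, no universal scheme matches the fourth and sixth moments for both laws. There is $\kappa>0$ such that, for all large odd $N$, every universal scheme has both errors at least $\kappa/N^2$ for at least one of the two laws.*

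*Proof.* Since $\Gamma\ge M^{-2}$, Lemma 5 reduces both parts to proving $\Gamma=O(\Delta)$ for all $N\ge5$. Eq. (6) gives

$$|C-C_q|=O(M^2\Delta),\qquad \big|v^3(T-T_q)+2w^2(C'_q-C')\big|=O(M^3\Delta). \tag{13}$$

Insert Eq. (10) and $T_q\le16C_q$. For every local law and every scheme we get

$$T+(2g\gamma^2-16)\,C_q\ \le\ O(M^3\Delta). \tag{14}$$

In case (a) the coefficient of $C_q$ is positive. Also $T\ge0$ and $C_q\ge cM/2$. Hence $T+M=O(M^3\Delta)$, and with Eq. (13) this gives $\Gamma=O(\Delta)$.

In case (b), the numbers $C,C',T$ and $\Gamma$ are the same for the two laws. Let $\Delta$ be the larger of its two values. The two vectors $(v^3,2w^2)$ are linearly independent, so Eq. (13) shows that $T-T_q$ and $C'_q-C'$ are separately $O(M^3\Delta)$. Eq. (10) then gives $C_q=O(M^3\Delta)$. Since $T_q\le16C_q$, again $T+M=O(M^3\Delta)$. Apply Lemma 5 to the law with the larger $\Delta$. ∎

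Comment: The constants do not depend on the sizes $m$. Taking more copies, so that the isotropic sums approach free sums, does not lower the barrier.

### C. The Global Slider Theorem

IE stays a factor of $N$ above the barrier. Its isotropic end makes every odd term fail to commute with every even term. The weight $1-p$ corrects the number of such pairs but leaves too many triples.

**Theorem (The Global Slider Theorem).** *For every local law of Section II there is $\kappa>0$ such that, for all large odd $N$ and all $p\in[0,1]$, the mixture $p\nu^c+(1-p)\nu^{iso}$ has Zolotarev and Kolmogorov errors at least $\kappa/N$.*

*Proof.* Eq. (11) gives $T=12(k-1)C\ge MC$. Hence

$$\Gamma\ge\frac{|C-C_q|+C}{M^2}\ge\frac{C_q}{M^2}\ge\frac c{2M}.$$

Eqs. (13) and (14) give $\Gamma\le O(\Delta)+O(M^{-2})$ for any local law. For large $N$ the last term is at most $\Gamma/2$. Thus $\Gamma=O(\Delta)$, and Lemma 5 applies. ∎

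## V. A Slider That Reaches the Barrier

To keep the number of triples linear in $N$, we mix inside short blocks and convolve afterwards. Write $k=k_1+\dots+k_J$ with each $k_i\in\{2,3\}$, and divide the terms into consecutive blocks of sizes $2k_i$. Let $\nu_i^c$ and $\nu_i^{iso}$ be the two ends of IE for a chain of $2k_i+1$ spins, and let $m_i=d^{2k_i+1}$. The *local Slider* is

$$\nu^{loc}=\nu_1*\cdots*\nu_J,\qquad \nu_i=p'\nu_i^c+(1-p')\nu_i^{iso},\qquad 1-p'=\frac{(2k-1)\,c}{\sum_ik_i^2\,c_{m_i}}. \tag{15}$$

Its isotropic sums have size at most $d^7$, however long the chain.

**Theorem (The Local Slider Theorem).** *For odd $N\ge5$, Eq. (15) defines a universal scheme. For every local law of Section II, it matches five moments of $\nu^q$ and has Zolotarev error $O(N^{-2})$. The Zolotarev errors of $\nu^c$ and $\nu^{IE}$ are $O(N^{-1})$.*

*Proof.* Lemma 2 gives $c\le c_{m_i}$, and $\sum k_i^2\ge2k$. So $p'\in[0,1]$. Expanding the convolution expresses $\nu^{loc}$ as a mixture of trees whose blocks are joined classically. It has $C=C_q$, so five moments match.

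*A disc without zeros.* We claim that $\log Z$ is analytic and bounded by $M$ on $|z|\le\delta$, for each of $\nu^c,\nu^{loc},\nu^q$. For the first two, $Z$ is a product of at most $M$ factors, each within $(17/16)^6-1<1/2$ of $1$.

For the chain, let $Z_j$ be the generating function of $j$ consecutive bonds, with $Z_0=Z_{-1}=1$. Let $a_i$ be the part of the exponential series for $Z_i$ in which all $i$ letters occur. Then $|a_i|\le16^{-i}$.

Sort the words in $Z_j$ by the largest $i$ such that the last $i$ bonds all occur. The preceding bond is then absent, so the contribution factorizes:

$$Z_j=Z_{j-1}+\sum_{i=1}^ja_i\,Z_{j-i-1}.$$

If all earlier ratios $Z_l/Z_{l-1}$ are within $1/2$ of $1$, then $|Z_j/Z_{j-1}-1|\le\sum_{i\ge1}8^{-i}<1/2$. The claim follows by induction.

*Low frequencies.* Let $(\nu,j)$ be $(\nu^c,4)$ or $(\nu^{loc},6)$. Then $\nu$ and $\nu^q$ share all moments below the $j$th. For $|z|\le\delta/2$, Cauchy's estimate gives

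$$|\log Z-\sigma^2z^2/2|\le2M|z/\delta|^3,\qquad |\log Z-\log Z^q|\le4M|z/\delta|^j .$$

The first bound also holds for $Z^q$. Fix $0<b\le\delta/6$, independent of $N$, so that it is at most $\sigma^2|z|^2/4$ for $|z|\le3b$.

Define $\omega(s)=\frac16\int(y-s)_+^3\,d(\tilde\nu-\tilde\nu^q)(y)$. Because three moments agree, $\omega$ decays exponentially in both directions. Taylor's formula gives $\int f\,d(\tilde\nu-\tilde\nu^q)=\int f^{(4)}\omega$ whenever $f^{(4)}$ is bounded. So the Zolotarev error is at most $\|\omega\|_1$, and

$$\hat\omega(t)=\frac{Z(it/\sigma)-Z^q(it/\sigma)}{t^4}.$$

For complex $t$ with $|t|\le3b\sigma$ and $|\mathrm{Im}\,t|\le1$, the two bounds above yield

$$\hat\omega(t)=O\big(M^{1-j/2}\,|t|^{j-4}\,e^{-(\mathrm{Re}\,t)^2/4}\big).$$

We may assume $b\sigma\ge1$. By Cauchy's estimate, $\hat\omega$ and $\hat\omega'$ are then $O(M^{1-j/2}e^{-t^2/8})$ for real $|t|\le2b\sigma$.

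Let $\chi$ be smooth, equal to $1$ on $[-b,b]$ and supported in $[-2b,2b]$. Split $\omega=\omega_1+\omega_2$, where $\hat\omega_1(t)=\chi(t/\sigma)\hat\omega(t)$. Cauchy–Schwarz and Plancherel give

$$\|\omega_1\|_1=O\big(\|\hat\omega_1\|_2+\|\hat\omega_1'\|_2\big)=O(M^{1-j/2}).$$

*High frequencies.* The function $(1-\chi(t))/t^4$ and its derivative are square integrable, so it is the Fourier transform of some $\phi\in L^1$. Then $\omega_2$ is $\sigma^{-4}$ times the convolution of $\tilde\nu-\tilde\nu^q$ with $\sigma\phi(\sigma\,\cdot)$. Hence $\|\omega_2\|_1\le2\sigma^{-4}\|\phi\|_1=O(M^{-2})$.

This proves the bounds for $\nu^c$ and $\nu^{loc}$. For IE, Eq. (11) gives $1-p=O(1/N)$. The measures $\tilde\nu^c$ and $\tilde\nu^{iso}$ share three moments and have bounded fourth moments, so their Zolotarev distance is $O(1)$. The triangle inequality finishes the proof. ∎

## VI. Examples of Local Terms

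**Diluted projectors.** Let $h_l$ be a Haar rank-one projector with probability $\varepsilon>0$, and zero otherwise. Then

$$\gamma^2=\frac{(n-2)^2}{\varepsilon(n-1)},$$

so part (a) of the Barrier Theorem applies for every $d$ once $\varepsilon$ is small. For qubits, $g=1/4$ when $\beta=2$ and $g=11/45$ when $\beta=1$, and $\varepsilon=1/25$ suffices in both cases. For this chain, the infimum of the Zolotarev error over all schemes, including those tuned to it, is $\Theta(N^{-2})$.

**Gaussian and Wishart terms.** These are the main examples of [1]. GOE and GUE terms have $w=0$. Wishart terms have $w>0$, because their traceless part is a sum of independent centered rank-one contributions with positive third moment. By part (b), no universal scheme has error $o(N^{-2})$ for both.

For GOE and GUE terms, $s_l$ is Gaussian and independent of $x_l$. Each $\tilde\nu$ is therefore the distribution for the traceless terms convolved with a fixed Gaussian. An indicator function smoothed by this Gaussian has bounded fourth derivative. So for these ensembles the upper bounds of Section V also hold in total variation.

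**A reversed Slider.** It is asked in [1] whether $\mathbb E\,\mathrm{Tr}(H_{\rm odd}H_{\rm even})^a$ lies above its isotropic value and below its classical value for $a>2$, as it does for $a=2$. Take a deterministic local spectrum with $w\ne0$, shifted so that $s_l=-w/(2kv)$. Both parts of $H$ then have mean $\theta=-w/(2v)$.

Words in which a letter occurs once vanish, so Eq. (7) can be summed over the odd–even pairs. For $a=3$, the normalized trace exceeds its classical value by $(\frac32C-C')w^2$. Lemma 2 gives

$$0<\big(\tfrac32-R_q\big)C_q\,w^2<\big(\tfrac32-R_m\big)k^2c_m\,w^2,\qquad m=d^N .$$

Thus classical $<$ quantum $<$ isotropic, and both proposed inequalities fail. These local terms are indefinite.

## VII. Open Problems

1. The gap $g$ tends to zero as $d\to\infty$. How many moments can a universal scheme match in that limit?
2. Part (a) of the Barrier Theorem requires large skewness. What is the best accuracy of a scheme tuned to a symmetric local law?
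3. For which local laws does the local Slider attain $O(N^{-2})$ in the Kolmogorov distance?
4. Lemma 2 involves only two bonds sharing a spin. We expect the same barrier on other lattices of bounded degree, but have proved it only for chains.

## References

[1] R. Movassagh and A. Edelman, *Isotropic Entanglement*, arXiv:1012.5039; see also Phys. Rev. Lett. **107**, 097205 (2011).

[2] R. Movassagh and A. Edelman, *Eigenvalue approximation of sums of Hermitian matrices from eigenvector localization/delocalization*, arXiv:1710.09400.

[3] J. Chen et al., *Error analysis of free probability approximations to the density of states of disordered systems*, arXiv:1202.5839.

[4] M. Hartmann, G. Mahler and O. Hess, Lett. Math. Phys. **68**, 103 (2004).

[5] J. P. Keating, N. Linden and H. J. Wells, *Random matrices and quantum spin chains*, arXiv:1403.1114.

[6] M. Cramer, F. G. S. L. Brandão, M. Guţă, Á. M. Alhambra and M. Scandi, *A Berry–Esseen bound for quantum lattice systems*, arXiv:2605.03829.

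[7] S. C. Morampudi and C. R. Laumann, *Many-body systems with random spatially local interactions*, arXiv:1808.08674.

[8] I. Charlesworth and B. Collins, *Matrix models for ε-free independence*, Arch. Math. **116** (2021).

[9] K. Pollock, J. D. Kroth, N. Pagliaroli, T. Iadecola and J. Riddell, *Energy dynamics in a class of local random matrix Hamiltonians*, arXiv:2502.05045.

[10] O. Heinävaara, *Convolution comparison measures*, arXiv:2602.10373.

[11] R. Kumar and R. Meka, *A non-commutative binomial theorem, extensions, and applications*, arXiv:2611.33774.

[12] R. Kotecký and D. Preiss, Commun. Math. Phys. **103**, 491 (1986).

[13] P. J. Hanlon, R. P. Stanley and J. R. Stembridge, *Some combinatorial aspects of the spectra of normally distributed random matrices*, Contemp. Math. **138**, 151 (1992).

## Appendix

We compute $y_2$ and $y_3$ for rank-one projectors on neighboring bonds. The value of $y_2$ already appears in [1].

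Regard the two random unit vectors as $d\times d$ matrices $q_1,q_2$. The overlap matrix between the ranges of $h_1\otimes I$ and $I\otimes h_2$ is $\bar q_1q_2$. Thus $d^3y_a$ is the expected sum of the $2a$th powers of its singular values. A Gaussian matrix is a uniform unit vector times an independent norm, so

$$d^3y_a=\frac{\mathbb E\,\mathrm{Tr}(S_1S_2)^a}{\big[n(n+\alpha)\cdots(n+(a-1)\alpha)\big]^2}.$$

Here $S_1,S_2$ are independent copies of $GG^*$, and $G$ is $d\times d$ with independent real or complex Gaussian entries of unit variance.

Let $J_\lambda$ be the Jack polynomial with parameter $\alpha$ in the eigenvalues of a matrix. We normalize it so that $(\mathrm{Tr}\,X)^{|\lambda|}$ has coefficient one in its power-sum expansion. We use the identity [13]

$$\mathbb E\,J_\lambda(XGYG^*)=J_\lambda(X)\,J_\lambda(Y)$$

for self-adjoint $X,Y$. Applying it twice gives $\mathbb E\,J_\lambda(S_1S_2)=J_\lambda(I_d)^3$. In degrees two and three,

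$$\mathrm{Tr}X^2=\frac{J_2-J_{11}}{1+\alpha},\qquad \mathrm{Tr}X^3=\frac{J_3}{(1+\alpha)(1+2\alpha)}-\frac{3J_{21}}{(2+\alpha)(1+2\alpha)}+\frac{J_{111}}{(1+\alpha)(2+\alpha)},$$

and the values at the identity are:

| $\lambda$ | $2$ | $11$ | $3$ | $21$ | $111$ |
|---|---|---|---|---|---|
| $J_\lambda(I_d)/d$ | $d+\alpha$ | $d-1$ | $(d+\alpha)(d+2\alpha)$ | $(d+\alpha)(d-1)$ | $(d-1)(d-2)$ |

We have $n^2y_1=1$, and substitution gives:

| | $\beta=2$ | $\beta=1$ |
|---|---|---|
| $n^2y_2$ | $\dfrac{3n+1}{(n+1)^2}$ | $\dfrac{3(n+d+1)}{(n+2)^2}$ |
| $n^2y_3$ | $\dfrac{12n^2+21n+3}{(n+1)^2(n+2)^2}$ | $\dfrac{12d^4+30d^3+75d^2+72d+36}{(n+2)^2(n+4)^2}$ |
| $1-c$ | $\dfrac{n^2-n-1}{(n-1)(n+1)^2}$ | $\dfrac{n^3+(3d-4)n^2-4n+4}{(n-1)^2(n+2)^2}$ |

The last row uses $c=(y_1-y_2)/v^2$ with $v=(n-1)/n^2$. Forming $(y_2-y_3)/(y_1-y_2)$ gives Eq. (9).

In both cases $y_2<y_1$, so $c>0$. For $\beta=2$, the bound $1-c\ge1/(2n)$ is equivalent to $n^3-3n^2-n+1\ge0$, which holds for $n\ge4$. For $\beta=1$, the numerator of $1-c$ is at least $n^3$ and the denominator is at most $n^2(n+1)^2\le2n^4$, which gives the same bound.
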